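\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\allowdisplaybreaks[2]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\TV}{\mathrm{TV}}
\biboptions{sort&compress}

\begin{document}
\begin{frontmatter}

\title{Robustness of Nonlinear Filters with Lipschitz Drift and Independent Additive Noise: An Exact Criterion, Polynomial Sensors, and Yau--Yau Convergence}
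\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Yau--Yau filter and its neural operator variants rest on Clark's principle that the optimal filter depends continuously on the observation path. We determine when this principle holds. The signal has Lipschitz drift, unit additive noise and a bounded sub-Gaussian initial density, and it is observed in independent white noise through a locally bounded Borel sensor $h$. We prove that the solution of the Duncan--Mortensen--Zakai equation at time $T$ is continuous in the uniform norm if and only if $h\in H^1_{\loc}$ and $\E\exp\int_0^T(\eps|\nabla h|^2-\frac12|h|^2)(X_s)\,ds<\infty$ for some $\eps>0$. The same condition characterizes convergence of the unnormalized Yau--Yau densities along every continuous path. If $h$ is $C^2$ on some open set, it also characterizes the existence of a version of the conditional law that is jointly continuous in positive time and path. For polynomial sensors and $0\le\alpha<\frac12$, continuity in the $\alpha$-H\"older norm at all positive times is equivalent to $|\nabla h|^{1-\alpha}\le C(1+|x|+|h|)$. Thus the bearings-only filter is robust exactly in dimensions three and higher, and the sensor $x_1x_2^2$ is robust in none of these norms. For the sensor $x_1x_2^3$, the untruncated Yau--Yau density almost surely has infinite mass, whatever the step size.
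\end{abstract}

\begin{keyword}
Nonlinear filtering \sep Robust DMZ equation \sep Yau--Yau filter \sep Relative entropy \sep Polynomial sensor
\end{keyword}
\end{frontmatter}

\section{Introduction}

The task of nonlinear filtering is to compute the conditional law of a hidden state from a noisy record. This law is defined only up to a null set of records, and the sampled or interpolated records that an algorithm receives lie in such a null set. Clark \cite{Clark} therefore asked for a version of the filter that is continuous in the observation path. Such a version is called robust. It gives a meaning to the output on a single path, and it ensures that a small error in the data causes a small error in the estimate.

Existing results on robustness fall into two groups. The first treats independent signal and observation noises, where integration by parts removes the stochastic integral \cite{Clark,Kushner,Davis,ClarkCrisan}. This turns the Duncan--Mortensen--Zakai (DMZ) equation \cite{Zakai} into a parabolic equation, the robust DMZ equation. Unbounded sensors were studied by Sussmann \cite{Sussmann}, Fleming and Mitter \cite{FM}, Baras, Blankenship and Hopkins \cite{BBH}, and recently by Sun, Zhou and Yau \cite{SZY}. The second group treats correlated noises. There continuity in the uniform norm can fail, and for regular coefficients it is restored by rough path metrics \cite{CDFO,BFLZ}. For independent noises, the results known to us give only sufficient conditions.

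The question matters for real-time computation. Yau and Yau \cite{YY} freeze the observation on each sampling interval, so that only a Forward Kolmogorov equation (FKE) has to be solved, and this can be done off-line. Their pathwise convergence theory, extended by Luo and Yau \cite{LY}, assumes growth conditions that involve the observation path and two derivatives of the sensor. Jiao, Chen and Yau \cite{JCY} replace the FKE solver by a neural operator. On a ball of radius $R$, their error bound multiplies a truncation error $e^{-9R/16}$ by a stability factor $e^{2M\|h\|_\infty}$, where $M$ bounds a discrete variation of the data. For a superlinear sensor this product grows with $R$, and $M$ grows when the mesh is refined. One is led to ask for which systems stability holds uniformly in the radius and the mesh.

We answer this question for signals with Lipschitz drift, unit additive noise and a bounded sub-Gaussian initial density, observed in independent white noise. Under these assumptions, our contributions are the following.
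\begin{itemize}
\item For every locally bounded Borel sensor, one Novikov-type condition on $\nabla h$ is necessary and sufficient for continuity of the DMZ solution, and also for convergence of the unnormalized Yau--Yau densities along all continuous paths. At positive times it yields local Lipschitz bounds, and error bounds with constants independent of radius and mesh (Theorem \ref{thm:main}).
\item If the condition fails and $h$ is $C^2$ on some open set, the normalized filter is not robust either. No sequence of approximate filters, learned or not, is then both consistent and uniformly stable (Corollary \ref{cor:learn}).
\item For polynomial sensors we give an algebraic criterion at every H\"older exponent $\alpha<\frac12$. When it fails, then at almost every time every version of the filter is discontinuous at every path (Theorem \ref{thm:poly}).
\item For one quartic sensor, the untruncated Yau--Yau algorithm breaks down with probability one (Proposition \ref{prop:blow}).
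\end{itemize}

Section 2 fixes the model. Section 3 sets up the entropy method used in the proofs. Section 4 states the main results, and Section 5 applies them to specific sensors. Section 6 concludes, and the proofs are collected in the Appendix.

\textbf{Mathematical Notations:}
$B_R$ is the open ball of radius $R$ about the origin, $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\|\cdot\|_{\TV}$ is the total variation norm. $H^1_{\loc}$ consists of the functions that are locally square integrable together with their weak gradients. We write $\mu(\varphi)=\int\varphi\,d\mu$ and $X_t^*=\sup_{s\le t}|X_s|$. Positive constants $c,C$ may depend on the system and on $T$, and may change from line to line.

\section{Basic concepts and Preliminaries}

On a fixed interval $[0,T]$ we consider the filtering system
\begin{equation}\label{system}
\left\{
\begin{alignedat}{2}
dX_t&=f(X_t)\,dt+dw_t,\qquad &&X_0\sim p_0,\\
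dY_t&=h(X_t)\,dt+dv_t, &&Y_0=0,
\end{alignedat}\right.
\end{equation}
where $w$ and $v$ are standard Brownian motions in $\R^n$ and $\R^m$, and $X_0,w,v$ are independent. The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $f$ is globally Lipschitz, the density $p_0$ is bounded, and $\int e^{\kappa|x|^2}p_0(x)\,dx<\infty$ for some $\kappa>0$.
\item[(A2)] $h:\R^n\to\R^m$ is Borel and locally bounded.
\end{enumerate}
Let $\PP$ be the law of $X$, with expectation $\E$, and let $\PP_x$ be the law when $X_0=x$. By Gronwall's inequality, $X_T^*\le C(1+|X_0|+w_T^*)$. Also, for fixed $w$, the map $X_0\mapsto X_t$ has a Lipschitz inverse, with a deterministic constant. Hence, for some $\kappa'>0$,
\begin{equation}\label{basic}
\E e^{\kappa'(X_T^*)^2}<\infty,\qquad\text{and the density of $X_t$ is bounded uniformly in $t\le T$.}
\end{equation}

Let $\A$ be the space of continuous piecewise affine paths $y:[0,T]\to\R^m$ with $y(0)=0$. Let $\mathcal S$ be the span of $\A$ and the right-continuous step functions vanishing at $0$. For $0\le\alpha<\frac12$ put
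\[
\|y\|_\alpha=\sup_{s\ne t}\frac{|y(t)-y(s)|}{|t-s|^\alpha},
\]
and let $\CC^\alpha$ be the completion of $\A$ in this norm. It is separable and has Wiener measure one. The space $\CC^0$ consists of all continuous paths starting at $0$, with the uniform topology.

For $y\in\mathcal S$ define
\begin{equation}\label{weights}
\begin{gathered}
I_t(y)=\int_{(0,t]}h(X_s)\cdot dy(s),\qquad A_t=\frac12\int_0^t|h(X_s)|^2ds,\qquad L_t(y)=e^{I_t(y)-A_t},\\
\sigma_t^y(\varphi)=\E[\varphi(X_t)L_t(y)],\qquad Z_t(y)=\E L_t(y),\qquad \pi_t^y=\sigma_t^y/Z_t(y),
\end{gathered}
\end{equation}
the last when $Z_t(y)<\infty$. If $y\in\A$, then $L_t(y)\le\exp(\frac12\|\dot y\|_{L^2}^2)$, and $\sigma^y$ is the Feynman--Kac solution of the DMZ equation
\[
\partial_t\sigma=\tfrac12\Delta\sigma-\nabla\cdot(f\sigma)-\tfrac12|h|^2\sigma+(h\cdot\dot y)\sigma,\qquad\sigma_0=p_0.
\]
The law of $Y$ is equivalent to Wiener measure. By the Kallianpur--Striebel formula \cite{Kallianpur}, the conditional law $\pi_t$ of $X_t$ given $(Y_s)_{s\le t}$ is given by \eqref{weights} with $y=Y$, where $I_t$ is the It\^o integral under the product of $\PP$ and Wiener measure. A \emph{version of the filter at time $t$} is a map $\Pi_t$ from $\CC^\alpha$ to probability measures such that $\Pi_t(Y)=\pi_t$ almost surely. We call the filter \emph{robust} if it has versions for which $(t,y)\mapsto\Pi_t(y)$ is weakly continuous on $(0,T]\times\CC^0$.

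The Yau--Yau algorithm uses the grid $\tau_i=iT/N$ and a radius $R\le\infty$. Starting from $p_0$, it solves the FKE
\[
\partial_t\tilde u=\tfrac12\Delta\tilde u-\nabla\cdot(f\tilde u)-\tfrac12|h|^2\tilde u
\]
on $[\tau_{i-1},\tau_i]\times B_R$ with zero boundary values, and then multiplies by $\exp(h\cdot(y(\tau_i)-y(\tau_{i-1})))$. Let $y^N\in\mathcal S$ be the step function whose value at $s$ is the value of $y$ at the last grid point not exceeding $s$. In Feynman--Kac form, the output of the algorithm is
\begin{equation}\label{YY}
\sigma_t^{y,N,R}(\varphi)=\E\big[\varphi(X_t)L_t(y^N)\mathbf 1_{\{X_t^*<R\}}\big].
\end{equation}
Its normalization is denoted by $\pi_t^{y,N,R}$.

\section{An entropy method for pathwise filtering}

\subsection{Motivation}
For smooth $h$ and $K=y(t)\cdot h$, the function $u=e^{-K}\sigma$ solves the robust DMZ equation
\[
\partial_tu=\tfrac12\Delta u+(\nabla K-f)\cdot\nabla u+\big(-\nabla\cdot f-\tfrac12|h|^2+\tfrac12\Delta K-f\cdot\nabla K+\tfrac12|\nabla K|^2\big)u.
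\]
Take $m=1$ and $y(t)=\delta\sin\nu t$, and let $\nu\to\infty$. Formally, the terms linear in $K$ average out, and the last term leaves the potential $\frac{\delta^2}4|\nabla h|^2$. This is the Kapitza effect, and a related use of fast controls appears in bilinear control \cite{DN}. It suggests the condition
\begin{equation}\label{N}
h\in H^1_{\loc}\quad\text{and}\quad\E\exp\int_0^T\Big(\eps|\nabla h|^2-\frac12|h|^2\Big)(X_s)\,ds<\infty\ \text{ for some }\eps>0.\tag{N}
\end{equation}
We must show that this is the only obstruction, although $\Delta K$ need not be a function. We must also derive it without knowing that $\nabla h$ exists. For both purposes we replace exponential moments by linear inequalities over changes of the signal law. The variational view of filtering goes back to \cite{FM,MN}.

\subsection{Changes of the signal law}
For a law $\Q$ on $C([0,t];\R^n)$, $t\le T$, let $\Ent(\Q)$ be its relative entropy with respect to $\PP$. We call $\Q$ \emph{admissible} if $\Ent(\Q)<\infty$ and $X_t^*$ is bounded under $\Q$. We call it \emph{tame} if moreover $d\Q/d\PP$ is bounded. Its \emph{cost} is
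\[
\J(\Q)=1+\Ent(\Q)+\E_\Q A_t.
\]
We use two standard facts.
\begin{enumerate}
\item[(E1)] If $G$ is bounded below under $\Q$, then $\E_\Q G\le\Ent(\Q)+\log\E e^G$. Conversely, if $G$ is $\PP$-a.s.\ finite, then $\log\E e^G=\lim_k(\E_{\Q_k}G-\Ent(\Q_k))$ for the tame laws $\Q_k\propto e^G\mathbf 1_{\{|G|+X_t^*\le k\}}\PP$.
\item[(E2)] If $\Ent(\Q)<\infty$, then under $\Q$ one has $dX=(f(X)+u)\,ds+dB$, with $B$ a Brownian motion and $u$ adapted. Moreover $\Ent(\Q)$ equals the relative entropy of the initial laws plus $\frac12\E_\Q\int_0^t|u|^2ds$. Conversely, this sum bounds the entropy of the law of any process of this form, on any filtered space \cite{Follmer,Leonard,Lehec}. The same holds for any other Lipschitz reference drift and initial law.
\end{enumerate}
Part (i) of the next lemma is the forward--backward calculus of Nelson and F\"ollmer \cite{Nelson,Follmer}. The cancellation of second derivatives is the one behind the Lyons--Zheng decomposition \cite{LZ} (proof in Appendix \ref{pf:laws}).

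\begin{lem}\label{lem:laws}
Let $\Q$ be admissible on $[0,t]$. The following hold with $C$ independent of $\Q$ and $t$.
\begin{enumerate}[(i)]
\item There are processes $U,V$ with $\E_\Q[(X_t^*)^2+\int_0^t(|U|^2+|V|^2)ds]\le C(1+\Ent(\Q))$ and the following property. For $g\in C^2$, the function $\E_\Q g(X_s)$ is absolutely continuous, and for almost every $s$,
\begin{equation}\label{fb}
\frac d{ds}\E_\Q g(X_s)=\E_\Q[\nabla g(X_s)\cdot V_s],\qquad \E_\Q\Delta g(X_s)=-\E_\Q[\nabla g(X_s)\cdot U_s].
\end{equation}
If $\Q$ is tame, absolute continuity and the first identity hold for all $g\in H^1_{\loc}$.
\item $\Q$ extends to an admissible law $\Q'$ on $[0,\min(2t,T)]$ with $\J(\Q')\le C\J(\Q)$, under which $X_{t+s}$ and $X_{t-s}$ have the same distribution.
\item Let $S$ be a bounded, absolutely continuous process with $S_0=0$, adapted to the filtration generated by $X$ and an independent random variable. Then the law of $X+S$ has entropy at most $2\Ent(\Q)+C\,\E_\Q\int_0^t|\dot S|^2ds$.
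\end{enumerate}
\end{lem}

Condition \eqref{N} can now be put in linear form (proof in Appendix \ref{pf:linear}).

\begin{lem}\label{lem:linear}
Let $h\in H^1_{\loc}$.
\begin{enumerate}[(i)]
\item If $\E_\Q\int_{T/2}^T|\nabla h(X_s)|^2ds\le C\J(\Q)$ for all admissible $\Q$ on $[0,T]$, then \eqref{N} holds.
\item If \eqref{N} holds and $t_0>0$, there is $C$ such that $\E_\Q\int_0^t|\nabla h(X_s)|^2ds\le C\J(\Q)$ for all $t\in[t_0,T]$ and all admissible $\Q$ on $[0,t]$.
\end{enumerate}
\end{lem}

Since $\A$ is a null set, bad behaviour of $\pi_t^y$ on $\A$ does not immediately exclude a continuous version. The following support lemma closes this gap (proof in Appendix \ref{pf:support}).

\begin{lem}\label{lem:support}
Let $0\le\alpha<\frac12$, let $\Pi_t$ be a version of the filter, and let $y\in\A$. There are paths $y_k$, outside any prescribed Wiener null set, with $\|y_k-y\|_\alpha\to0$ and $\|\Pi_t(y_k)-\pi_t^y\|_{\TV}\to0$.
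\end{lem}

\section{Theory}

We first treat general sensors in the uniform norm. We then classify polynomial sensors in H\"older norms, and finally examine the Yau--Yau algorithm on true observations.

\subsection{An exact criterion for robustness}
The first proposition reduces stability to a linear inequality (proof in Appendix \ref{pf:suff}).

\begin{prop}\label{prop:suff}
Let $\mathcal E=\A$ and $0\le\alpha<\frac12$, or let $\mathcal E=\mathcal S$ and $\alpha=0$. Suppose that for each $t_0>0$ there is $C$ such that
\begin{equation}\label{key}
|\E_\Q I_t(z)|\le C\|z\|_\alpha\,\J(\Q)
\end{equation}
for all $z\in\mathcal E$, $t\in[t_0,T]$ and tame $\Q$ on $[0,t]$. Then, for each $t_0>0$, every point of $\CC^\alpha$ has a neighbourhood in the completion of $\mathcal E$ on which $L_t$ extends to a bounded Lipschitz map into $L^2(\PP)$ and $Z_t$ is bounded away from zero, uniformly in $t\in[t_0,T]$. The resulting maps $y\mapsto\pi_t^y$ are versions of the filter, weakly continuous on $(0,T]\times\CC^\alpha$.
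\end{prop}

The second makes the averaging argument rigorous for Borel sensors (proof in Appendix \ref{pf:nec}).

\begin{prop}\label{prop:nec}
Suppose that for some $\bar y\in\A$ and $\delta>0$,
\begin{equation}\label{bounded}
\sup\big\{Z_T(\bar y+z):\ z\in\A,\ z=0\text{ on }[0,T/2],\ \|z\|_0<\delta\big\}<\infty.
\end{equation}
Then \eqref{N} holds.
\end{prop}

Together they give the main result (proof in Appendix \ref{pf:main}).

\begin{thm}\label{thm:main}
Under (A1) and (A2), the following are equivalent.
\begin{enumerate}[(a)]
\item Condition \eqref{N} holds.
\item The DMZ solution map $y\mapsto\sigma_T^y$ extends from $\A$ to a weakly continuous map from $\CC^0$ to finite measures.
\item For every $y\in\CC^0$, the Yau--Yau outputs $\sigma_T^{y,N,R}$ converge in total variation to a finite measure as $\min(N,R)\to\infty$.
\end{enumerate}
They imply the next statement, and are equivalent to it if $h$ is $C^2$ on some nonempty open set.
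\begin{enumerate}
\item[(d)] The filter is robust.
\end{enumerate}
If \eqref{N} holds, then for each $t_0>0$ and $y\in\CC^0$ there is $C$ such that the robust version satisfies
\begin{align}
\sup_{t_0\le t\le T}\|\Pi_t(y')-\Pi_t(y'')\|_{\TV}&\le C\|y'-y''\|_0&&\text{for all $y',y''$ near $y$},\label{lip}\\
\sup_{t_0\le t\le T}\|\pi_t^{y,N,R}-\Pi_t(y)\|_{\TV}&\le C\big(\|y^N-y\|_0+e^{-cR^2}\big)&&\text{for all large $N,R$}.\label{rate}
\end{align}
If \eqref{N} fails, then $\limsup_NZ_T(y^N)=\infty$ for a residual set of $y\in\CC^0$.
\end{thm}

The proof also shows that the obstruction does not depend on the choice of algorithm.

\begin{cor}\label{cor:learn}
Assume (A1) and (A2). Suppose that $h$ is $C^2$ on some nonempty open set and that \eqref{N} fails. Then there is $\varphi\in C_c^\infty(\R^n)$ for which no estimators $F_t^k:\CC^0\to\R$, $k\ge1$, $t\in[T/2,T]$, have both of the following properties:
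\begin{enumerate}[(i)]
\item (consistency) $F_t^k(Y)\to\pi_t(\varphi)$ in probability as $k\to\infty$, for each $t$;
\item (stability) $\sup_{k,t}|F_t^k(y)-F_t^k(0)|\to0$ as $\|y\|_0\to0$.
\end{enumerate}
\end{cor}

\begin{rem}\label{rem:W}
Put $W(x)=1+|x|+|h(x)|$. By Lemma \ref{lem:laws}(i), $\E_\Q\int_0^tW(X_s)^2ds\le C\J(\Q)$. Hence \eqref{N} holds for every locally Lipschitz sensor with $|\nabla h|\le CW$ almost everywhere. No second derivative of $h$ and no bound on $f\cdot\nabla h$ is needed.
\end{rem}

\subsection{Polynomial sensors}
When robustness fails, one may try a stronger norm in which the observation still has finite size. For polynomial sensors we can say exactly which H\"older norms suffice (proof in Appendices \ref{pf:poly1} and \ref{pf:poly2}).

\begin{thm}\label{thm:poly}
Assume (A1), let $h$ be a polynomial map, and let $0\le\alpha<\frac12$. Consider the condition
\begin{equation}\label{alg}
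\sup_{x\in\R^n}\frac{|\nabla h(x)|^{1-\alpha}}{1+|x|+|h(x)|}<\infty.
\end{equation}
\begin{enumerate}[(i)]
\item If \eqref{alg} holds, the filter has versions that are locally Lipschitz on $\CC^\alpha$ in total variation, uniformly in $t\in[t_0,T]$ for each $t_0>0$.
\item If \eqref{alg} fails, the following holds for almost every $t\in(0,T]$. For all $r,\eps>0$, the paths $y\in\A$ with $\pi_t^y(B_r)<\eps$ are dense in $\CC^\alpha$. Every version of the filter at time $t$ is weakly discontinuous at every point of $\CC^\alpha$.
\end{enumerate}
In particular, a polynomial sensor satisfies \eqref{N} if and only if $|\nabla h|\le C(1+|x|+|h|)$.
\end{thm}

\begin{rem}
Failure of \eqref{alg} produces a curve to infinity along which $h$ is small compared with its gradient. Far out on this curve, a tiny vibration of the state imitates a tiny vibration of the data. The gain in likelihood exceeds the cost of travelling there, so the posterior leaves every bounded set.
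\end{rem}

\subsection{Blow-up of the Yau--Yau algorithm}
A residual set of paths may have probability zero. The next result shows that divergence can also occur on the true observation (proof in Appendix \ref{pf:blow}).

\begin{prop}\label{prop:blow}
Assume (A1), and let $n=2$, $m=1$, $h(x)=x_1x_2^3$. Almost surely, for every $N$ and $1\le i\le N$, the total mass of $\sigma_{\tau_i}^{Y,N,R}$ tends to infinity as $R\to\infty$. Moreover, $\pi_{\tau_1}^{Y,N,R}(B_r)\to0$ as $R\to\infty$ for every $r$.
\end{prop}

This concerns $R\to\infty$ at a fixed step. It does not conflict with convergence on a fixed ball \cite{YY,LY}.

\section{Examples}
The conclusions below hold for every drift and initial density satisfying (A1).

\begin{exmp}[Bearings-only sensor]
For $h(x)=x/|x|$, the filter is robust if and only if $n\ge3$.
\end{exmp}
For $n\le2$ we have $h\notin H^1_{\loc}$. For $n\ge3$ we have $h\in H^1_{\loc}$ and $|\nabla h|^2=(n-1)|x|^{-2}$. The function $g=\frac12\log(\eta+|x|^2)$ satisfies $\Delta g\ge(n-2)/(\eta+|x|^2)$ and $|\nabla g|^2\le1/(\eta+|x|^2)$. Apply the second identity in \eqref{fb} and the Cauchy--Schwarz inequality, and let $\eta\to0$. This gives the Hardy-type inequality
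\[
(n-2)^2\,\E_\Q\int_0^T|X_s|^{-2}ds\le\E_\Q\int_0^T|U_s|^2ds\le C\J(\Q),
\]
so Lemma \ref{lem:linear}(i) applies.

\begin{exmp}[Quantized sensor]
Suppose that $h$ takes finitely many values, is constant on some ball, and is not almost everywhere constant. Then the filter is not robust.
\end{exmp}
Indeed, a function in $H^1_{\loc}$ with finitely many values is constant.

\begin{exmp}[Bounded analytic sensor]
For $n=1$ and $h(x)=\sin(x^k)$, with $k$ a positive integer, the filter is robust if and only if $k\le2$.
\end{exmp}
For $k\le2$ use Remark \ref{rem:W}. For $k\ge3$, shift a fixed admissible law by $\zeta\min(2s/T,1)$, with $\zeta$ independent and uniform on $[r,2r]$. For large $r$ the new law has $\J(\Q)\le Cr^2$ and $\E_\Q\int_0^T|h'(X_s)|^2ds\ge cr^{2k-2}$. By Lemma \ref{lem:linear}(ii), \eqref{N} fails.

\begin{exmp}[Polynomial sensors]
All sensors of degree at most two and all sensors $(x_1^k,\dots,x_n^k)$ give robust filters. The sensor $(x_1x_2^3,x_2^2)$ satisfies \eqref{alg} exactly when $\alpha\ge\frac13$. The sensor $x_1x_2^2$ satisfies it for no $\alpha<\frac12$.
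\end{exmp}
The first two classes satisfy $|\nabla h|\le CW$, and the second contains the cubic sensors of \cite{JCY}. The other two sensors satisfy $|\nabla h|\le CW^{3/2}$ and $|\nabla h|\le CW^2$ respectively, and both exponents are attained on the line $x_1=0$. The geometric rough path lift of a scalar path is a continuous function of the path in H\"older norm. Hence the metrics of \cite{CDFO} do not restore continuity for $x_1x_2^2$.

\section{Conclusion}
For system \eqref{system} under (A1) and (A2), condition \eqref{N} is the exact range of validity of the pathwise DMZ theory in the uniform norm. When it holds, the filter is locally Lipschitz at positive times and the Yau--Yau algorithm converges along every continuous path. When it fails for a sensor that is smooth somewhere, no approximation is both consistent and uniformly stable. For polynomial sensors, robustness at each H\"older exponent below $\frac12$ is decided by one inequality. We have not treated superlinear drifts, or degenerate or correlated noises. We also leave open the exact condition for almost sure, rather than pathwise, convergence of the untruncated algorithm.

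\appendix
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:laws}}\label{pf:laws}
(i) By (E1) and \eqref{basic}, $\E_\Q(X_t^*)^2\le C(1+\Ent(\Q))$. By (E2), $X$ is therefore a Brownian motion with drift $b=f(X)+u$, where $\E_\Q\int|b|^2\le C(1+\Ent(\Q))$.

Let $\mathbb O$ be the law of the stationary process $dX=-\frac12X\,ds+dB$. Its initial density $\phi$ is standard Gaussian, and $\log(p_0/\phi)\le C+\frac12|x|^2$. By (E2), the entropy of $\Q$ relative to $\mathbb O$ is at most
\[
\Ent(\Q)+C+\tfrac12\E_\Q|X_0|^2+\tfrac12\E_\Q\int_0^t|b+\tfrac12X|^2ds\le C(1+\Ent(\Q)).
\]
The law $\mathbb O$ is invariant under time reversal, so the same bound holds for the law of $\bar X_s=X_{t-s}$. By (E2) again, $\bar X$ is, in its own filtration, a Brownian motion with a drift $\bar b$ satisfying $\E_\Q\int|\bar b|^2\le C(1+\Ent(\Q))$. It\^o's formula in the two time directions gives
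\[
\frac d{ds}\E_\Q g(X_s)=\E_\Q\big[\nabla g(X_s)\cdot b_s+\tfrac12\Delta g(X_s)\big]=-\E_\Q\big[\nabla g(X_s)\cdot\bar b_{t-s}+\tfrac12\Delta g(X_s)\big].
\]
This is \eqref{fb} with $V_s=\frac12(b_s-\bar b_{t-s})$ and $U_s=b_s+\bar b_{t-s}$. If $\Q$ is tame, the densities of the $X_s$ are uniformly bounded and supported in one ball. The integrated form of the first identity then extends to $H^1_{\loc}$ by mollification.

(ii) After time $t$, run a copy of $\bar X$ conditioned to start at $X_t$, and conditionally independent of the past given $X_t$. This copy has the same law as $\bar X$, so the marginals are symmetric about $t$. By (E2), the entropy increases by at most $\frac12\E_\Q\int|\bar b-f(\bar X)|^2\le C(1+\Ent(\Q))$. The expectation of $A$ at most doubles.

(iii) The process $X+S$ has drift $f(X+S)+u'$ with $u'=u+\dot S+f(X)-f(X+S)$. Since $f$ is Lipschitz and $\int|S|^2\le T^2\int|\dot S|^2$, the claim follows from (E2).\hfill$\square$

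\subsection{Proof of Lemma \ref{lem:linear}}\label{pf:linear}
(i) Restrict $\Q$ to $[0,T/2]$, which does not increase its cost, and extend it by Lemma \ref{lem:laws}(ii). The hypothesis applied to this extension bounds the integral over $[0,T/2]$. Hence $\E_\Q\int_0^T|\nabla h(X_s)|^2ds\le C'\J(\Q)$. The variable $G=\frac1{C'}\int_0^T|\nabla h(X_s)|^2ds-A_T$ is a.s.\ finite by \eqref{basic}, and $\E_\Q G-\Ent(\Q)\le1$ for all tame $\Q$. By (E1), $\E e^G\le e$.

(ii) For $t=T$, apply (E1) to the exponent in \eqref{N}. For $t\in[t_0,T]$, first extend $\Q$ to $[0,T]$ by at most $\lceil\log_2(T/t_0)\rceil$ applications of Lemma \ref{lem:laws}(ii).\hfill$\square$

\subsection{Proof of Lemma \ref{lem:support}}\label{pf:support}
Take nested partitions with mesh tending to zero, each containing the nodes of $y$. Let $P_k$ be the orthogonal projection of $L^2([0,T];\R^m)$ onto the step functions of the $k$th partition. Let $B$ be a Brownian motion independent of $X$, let $B^k$ be its affine interpolation, and put
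\[
Y^k=(B-B^k)+(y+B^k/k).
\]
The two brackets are independent. The second is a nondegenerate Gaussian vector in the same finite-dimensional space as $B^k$. Hence the law of $Y^k$ is equivalent to Wiener measure. Also $\|Y^k-y\|_\alpha\to0$ almost surely, because $B$ is H\"older continuous of some order larger than $\alpha$.

Write $g=h(X)\mathbf 1_{[0,t]}$. The It\^o integral evaluated at $Y^k$ is
\[
I_t(Y^k)=\langle g,\dot y\rangle+\int_0^T(g-P_kg+k^{-1}P_kg)\cdot dB,
\]
which tends to $I_t(y)$ in probability. Since $P_k\dot y=\dot y$, the mean of $L_t(Y^k)$ over $B$ is
\[
\exp\Big(\langle P_kg,\dot y\rangle-\tfrac12(1-k^{-2})\|P_kg\|_{L^2}^2\Big).
\]
For $k\ge2$ this is at most $\exp\|\dot y\|_{L^2}^2$, and it tends to $L_t(y)$. By dominated convergence and Scheff\'e's lemma, $L_t(Y^k)\to L_t(y)$ in $L^1$ of the joint law of $(X,B)$. Therefore $\|\Pi_t(Y^k)-\pi_t^y\|_{\TV}\to0$ in probability. Almost every realization of a suitable subsequence of $(Y^k)$ has the required properties.\hfill$\square$

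\subsection{Proof of Proposition \ref{prop:suff}}\label{pf:suff}
Fix $t_0$, and let $\delta=1/C$ with $C$ as in \eqref{key}. If $\|z\|_\alpha\le\delta$, then $\E_\Q[I_t(z)-A_t]-\Ent(\Q)\le1$ for all tame $\Q$, so $Z_t(z)\le e$ by (E1). For $\bar y\in\A$ we have $2I_t(\bar y)-A_t\le2\|\dot{\bar y}\|_{L^2}^2$. Thus, for $\|z\|_\alpha\le\delta/2$,
\begin{equation}\label{L2}
\E L_t(\bar y+z)^2=\E\big[e^{2I_t(\bar y)-A_t}L_t(2z)\big]\le\exp\big(1+2\|\dot{\bar y}\|_{L^2}^2\big).
\end{equation}
Let $y\ne y'$ in $\mathcal E$ lie within $\delta/4$ of $\bar y$, and put $z=\frac\delta4(y-y')/\|y-y'\|_\alpha$. The inequalities $|e^a-e^b|\le|a-b|(e^a+e^b)$ and $|a|\le e^a+e^{-a}$ give
\[
|L_t(y)-L_t(y')|\le\frac4\delta\|y-y'\|_\alpha\sum_\pm\big(L_t(y\pm z)+L_t(y'\pm z)\big).
\]
By \eqref{L2}, $L_t$ is bounded and Lipschitz into $L^2(\PP)$ on this ball. The Cauchy--Schwarz inequality gives $Z_t(y)Z_t(2\bar y-y)\ge Z_t(\bar y)^2$. Since $Z_t(\bar y)$ is positive and continuous in $t$, this bounds $Z_t(y)$ from below. The open balls of radius $\delta/4$ about points of $\A$ cover $\CC^\alpha$, which proves the first assertion.

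For $y\in\A$, the map $t\mapsto\pi_t^y$ is weakly continuous by dominated convergence. Joint continuity follows from the uniform Lipschitz bound. Finally, the dyadic interpolations $B^k$ of a Brownian path converge to $B$ in $\CC^\alpha$. Along a subsequence, $I_t(B^k)$ converges to the It\^o integral for almost every $(X,B)$. So for almost every $B$ the extension of $L_t$ equals the Kallianpur--Striebel weight.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:nec}}\label{pf:nec}
\noindent\textbf{Step 1: A linear inequality.}
Apply (E1) to $I_T(\bar y\pm z)-A_T$, and use \eqref{bounded} and $|I_T(\bar y)|\le A_T+C$. By homogeneity,
\begin{equation}\label{dual}
|\E_\Q I_T(z)|\le C\|z\|_0\,\J(\Q)
\end{equation}
for all admissible $\Q$ and all $z\in\A$ vanishing on $[0,T/2]$. Since $h(X)$ is bounded under $\Q$, this extends to $C^1$ paths $z$ vanishing on $[0,T/2]$.

\medskip\noindent\textbf{Step 2: Oscillating shifts.}
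Fix an admissible $\Q$, an index $j\le m$ and $\eta\in(0,1)$. Let $\zeta$ be independent of $X$, with a smooth radial density supported in $B_1$; the symbol $\E_\Q$ includes the average over $\zeta$. Let $g(x)$ be the mean of $h_j(x+\eta\zeta)$, which is a smooth function. With $\ell(s)=\min(2s/T,1)$, define the finite quantities
\[
G_\eta=\E_\Q\int_{T/2}^T|\nabla g(X_s)|^2ds,\qquad a_\eta=\frac12\E_\Q\int_0^T|h(X_s+\eta\ell(s)\zeta)|^2ds.
\]
Let $\nu$ be a positive integer multiple of $4\pi/T$. Put $\psi(s)=\sin(\nu s)\mathbf 1_{\{s\ge T/2\}}$, and let $[s]$ be the largest multiple of $2\pi/\nu$ not exceeding $s$. For $\theta\ge0$ let $\Q^\theta$ be the law of $X+S$, where
\[
S_s=\eta\ell(s)\zeta+\theta\nu^{-1}\psi(s)\nabla g(X_{[s]}).
\]
The process $S$ is bounded and adapted. It is absolutely continuous because $\psi$ vanishes at the times $[s]$. For $s\ge T/2$, averaging over $\zeta$ replaces $|h|^2$ by a smooth function, so $\E_{\Q^\theta}A_T\to a_\eta$ as $\nu\to\infty$. By Lemma \ref{lem:laws}(iii),
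\[
\limsup_{\nu\to\infty}\J(\Q^\theta)\le C\big(1+\Ent(\Q)+a_\eta+\theta^2G_\eta\big).
\]
Let $z$ have $j$th component $\nu\int_0^s\psi$, and other components zero. Then $z$ is $C^1$, $\|z\|_0\le2$, and
\[
\E_{\Q^\theta}I_T(z)-\E_{\Q^0}I_T(z)=\E_\Q\int_{T/2}^T\big[g\big(X_s+\theta\nu^{-1}\psi(s)\nabla g(X_{[s]})\big)-g(X_s)\big]\nu\psi(s)\,ds.
\]
By Taylor's formula this equals $\theta\,\E_\Q\int\psi(s)^2\,\nabla g(X_s)\cdot\nabla g(X_{[s]})\,ds+O(1/\nu)$, which tends to $\theta G_\eta/2$. Applying \eqref{dual} to $\Q^\theta$ and $\Q^0$, we get
\[
\tfrac12\theta G_\eta\le C_1\big(1+\Ent(\Q)+a_\eta+\theta^2G_\eta\big),
\]
with $C_1$ independent of $\theta$, $\eta$ and $\Q$. The choice $\theta=1/(4C_1)$ gives $G_\eta\le C(1+\Ent(\Q)+a_\eta)$. The marginals of $\Q$ have densities, so $a_\eta\to\E_\Q A_T$ by Lebesgue differentiation and bounded convergence. Hence
\begin{equation}\label{Geta}
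\limsup_{\eta\to0}G_\eta\le C\J(\Q).
\end{equation}

\noindent\textbf{Step 3: Removing the mollifier.}
Take an admissible law with $X_T^*\le r_0$, and shift it by $\ell(s)\zeta'$, with $\zeta'$ independent and uniform on $B_{r+r_0}$. The new law is admissible, and its marginals at times $s\ge T/2$ have a constant positive density on $B_r$. By \eqref{Geta}, the gradients of the mollifications of $h_j$ stay bounded in $L^2(B_r)$. Since $r$ and $j$ are arbitrary, $h\in H^1_{\loc}$. These gradients then converge almost everywhere to $\nabla h_j$. For an arbitrary admissible $\Q$, Fatou's lemma and \eqref{Geta} now give the hypothesis of Lemma \ref{lem:linear}(i).\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:learn}}\label{pf:main}
\noindent\textbf{Step 1: Consequences of \eqref{N}.}
Let $\Q$ be tame on $[0,t]$ with $t\ge t_0$, and put $\mu(s)=\E_\Q h(X_s)$. By Lemmas \ref{lem:laws}(i) and \ref{lem:linear}(ii),
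\[
\int_0^t|\dot\mu|\,ds\le\Big(\E_\Q\int_0^t|\nabla h(X_s)|^2ds\Big)^{1/2}\Big(\E_\Q\int_0^t|V_s|^2ds\Big)^{1/2}\le C\J(\Q).
\]
Also $|\mu(t)|\le t^{-1}\int_0^t|\mu|+\int_0^t|\dot\mu|\le C\J(\Q)$. For $z\in\mathcal S$,
\[
\E_\Q I_t(z)=\int_{(0,t]}\mu\cdot dz=\mu(t)\cdot z(t)-\int_0^tz\cdot\dot\mu\,ds.
\]
So \eqref{key} holds on $\mathcal S$, and Proposition \ref{prop:suff} gives (b), (d) and \eqref{lip}. By \eqref{YY},
\[
\|\sigma_t^{y,N,R}-\sigma_t^y\|_{\TV}\le\|L_t(y^N)-L_t(y)\|_{L^2(\PP)}+\|L_t(y)\|_{L^2(\PP)}\,\PP(X_T^*\ge R)^{1/2}.
\]
Since $\|y^N-y\|_0\to0$, Proposition \ref{prop:suff} and \eqref{basic} give (c) and \eqref{rate}.

\medskip\noindent\textbf{Step 2: (b) or (c) implies \eqref{N}.}
If (b) holds, $Z_T$ is bounded near $0$, and Proposition \ref{prop:nec} applies. For (c), consider
\[
\mathcal F_k=\{y\in\CC^0:\ \sigma_T^{y,N,R}(1)\le k\text{ for all }N\ge k\text{ and }R<\infty\}.
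\]
These sets are closed, since $h$ is bounded on $B_R$. By monotone convergence, $\mathcal F_k$ is the set where $\sup_{N\ge k}Z_T(y^N)\le k$.

For $y\in\A$ we have $I_T(y^N)=\int_0^Th(X_{s^+})\cdot\dot y(s)\,ds$, where $s^+$ is the first grid point after $s$. This tends to $I_T(y)$ in probability. Indeed, this is clear for continuous $h$, and the general case follows by approximating $h$ in $L^1(B_R)$ on the event $\{X_T^*<R\}$ and using \eqref{basic}. By Fatou's lemma, $Z_T\le k$ on $\A\cap\mathcal F_k$. If \eqref{N} fails, Proposition \ref{prop:nec} therefore shows that every $\mathcal F_k$ has empty interior. This proves the last assertion of the theorem. Since (c) implies $\bigcup_k\mathcal F_k=\CC^0$, Baire's theorem shows that (c) implies \eqref{N}.

\medskip\noindent\textbf{Step 3: The normalized filter.}
Let $\varphi\in C_c^\infty$ be nonzero, with $0\le\varphi\le1$ and support in an open set where $h$ is $C^2$. Suppose that there are estimators with both properties in Corollary \ref{cor:learn}. We show that \eqref{N} holds. This proves the corollary. It also proves that (d) implies (a), by taking $F_t^k(y)=\Pi_t(y)(\varphi)$ and using compactness of $[T/2,T]$.

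The law of $X_t$ has full support for $t>0$, so $c_0=\frac13\min_{T/2\le t\le T}\pi_t^0(\varphi)$ is positive. Choose $\delta\in(0,1)$ with $|F_t^k(y)-F_t^k(0)|\le c_0$ for all $k$, $t$ and $\|y\|_0<\delta$. Fix $t$ and a version $\Pi_t$, and pass to a subsequence along which $F_t^k$ converges almost everywhere. Then $|\Pi_t(y)(\varphi)-\Pi_t(y')(\varphi)|\le2c_0$ for all $y,y'$ in the $\delta$-ball outside a null set. By Lemma \ref{lem:support}, $|\pi_t^z(\varphi)-\pi_t^0(\varphi)|\le2c_0$ for all $z\in\A$ in this ball. Hence
\begin{equation}\label{mass}
Z_t(z)\le c_0^{-1}\sigma_t^z(\varphi),\qquad T/2\le t\le T.
\end{equation}
Now let $z$ also vanish on $[0,T/2]$, and put $g_t=\varphi e^{-z(t)\cdot h}$. In It\^o's formula for $g_t(X_t)L_t(z)$ the terms containing $\dot z$ cancel, and
\[
\frac d{dt}\sigma_t^z(g_t)=\sigma_t^z\big(\tfrac12\Delta g_t+f\cdot\nabla g_t-\tfrac12|h|^2g_t\big)\le CZ_t(z)\le C'\sigma_t^z(g_t).
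\]
Here we used \eqref{mass} and $\varphi\le Cg_t$, and the constants do not depend on $z$. Since $\sigma_{T/2}^z(g_{T/2})\le1$, Gronwall's inequality and \eqref{mass} give \eqref{bounded} with $\bar y=0$. Proposition \ref{prop:nec} yields \eqref{N}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:poly}(i)}\label{pf:poly1}
We verify \eqref{key} on $\A$. Let $z_\ell$ be the affine interpolation of $z$ on a uniform partition of $[0,t]$ with mesh $\ell$. Then $|\dot z_\ell|\le\|z\|_\alpha\ell^{\alpha-1}$, $|z-z_\ell|\le\|z\|_\alpha\ell^\alpha$, and $z-z_\ell$ vanishes at $0$ and $t$. For absolutely continuous $\mu$, integration by parts gives
\begin{equation}\label{interp}
\Big|\int_0^t\mu\cdot dz\Big|\le\|z\|_\alpha\int_0^t\big(\ell^{\alpha-1}|\mu|+\ell^\alpha|\dot\mu|\big)ds.
\end{equation}
Choose a smooth partition of unity $(\chi_j)_{j\ge0}$ on $[1,\infty)$, with $\chi_j$ supported in $[2^{j-1},2^{j+1}]$ and $|\chi_j'|\le C2^{-j}$. Put $h^{(j)}=\chi_j(W)h$ and $D_j=\{2^{j-1}\le W\le2^{j+1}\}$. Since $|\nabla W|\le1+|\nabla h|$, condition \eqref{alg} gives, almost everywhere,
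\[
|h^{(j)}|\le C2^j\mathbf 1_{D_j},\qquad|\nabla h^{(j)}|\le C2^{j/(1-\alpha)}\mathbf 1_{D_j}.
\]
Apply \eqref{interp} to $\mu_j(s)=\E_\Q h^{(j)}(X_s)$ with $\ell=t/\lceil2^{j/(1-\alpha)}\rceil$. For $t\in[t_0,T]$, both $\ell^{\alpha-1}$ and $\ell^\alpha2^{j/(1-\alpha)}$ are at most $C2^j$. By \eqref{fb},
\[
\Big|\int_0^t\mu_j\cdot dz\Big|\le C\|z\|_\alpha\,\E_\Q\int_0^t\mathbf 1_{D_j}(X_s)\big(4^j+2^j|V_s|\big)ds.
\]
Each point lies in at most three of the sets $D_j$. Summing over $j$ and using Remark \ref{rem:W}, we obtain
\[
|\E_\Q I_t(z)|\le C\|z\|_\alpha\,\E_\Q\int_0^t\big(W(X_s)^2+|V_s|^2\big)ds\le C\|z\|_\alpha\,\J(\Q).
\]
Proposition \ref{prop:suff} completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:poly}(ii)}\label{pf:poly2}
We first record a standard tube estimate.

\begin{lem}\label{lem:tube}
For $t\le T$, $0<\rho\le1$ and a Lipschitz path $\xi:[0,t]\to\R^n$,
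\[
\PP_{\xi(0)}\Big(\sup_{s\le t}|X_s-\xi(s)|\le\rho\Big)\ge\exp\Big(-C\Big[1+t\rho^{-2}+\int_0^t(|\dot\xi|^2+|\xi|^2)ds\Big]\Big).
\]
\end{lem}
\textit{Proof.} Let $\Gamma$ be the event and $\tilde\PP$ the law of $\xi+B$. The small ball estimate gives $\tilde\PP(\Gamma)\ge e^{-C(1+t/\rho^2)}$. Put $u=(f(X)-\dot\xi)\mathbf 1_{\{|X-\xi|\le\rho\}}$ and $\mathcal M=\exp(\int u\cdot dB-\frac12\int|u|^2)$. By Girsanov's theorem, $\PP_{\xi(0)}(\Gamma)=\tilde\E[\mathbf 1_\Gamma\mathcal M]\ge\tilde\PP(\Gamma)^2/\tilde\E\mathcal M^{-1}$. Finally $\int|u|^2\le k:=C(1+\int(|\dot\xi|^2+|\xi|^2))$, so $\tilde\E\mathcal M^{-1}\le e^k$.\hfill$\square$

\medskip
Put $\beta=\alpha/(1-\alpha)\in[0,1)$, so that $(1+\beta)(1-\alpha)=1$. Fix $y\in\A$, $r>0$ and $\eps\in(0,\frac14]$.

\medskip\noindent\textbf{Step 1: A curve to infinity.}
For $\lambda\ge W(0)$ let $M(\lambda)=\max\{|\nabla h(x)|:W(x)\le\lambda\}$. We use two facts of real algebraic geometry \cite{BCR,vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\lambda$ is, for large $\lambda$, continuous, monotone, and either zero or asymptotic to a multiple of a power of $\lambda$.

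Let $\gamma(\lambda)$ be a semialgebraic choice of maximizer. Since \eqref{alg} fails, $M(\lambda)/\lambda^{1+\beta}$ is unbounded. Hence $M(\lambda)\sim c\lambda^q$ with $q>1+\beta$. Choose $\lambda_0$ so that the coordinates of $\gamma$, and the functions $|\partial^\omega h(\gamma)|$ for all multi-indices $\omega$, are continuous and monotone on $[\lambda_0,\infty)$. Write $x=\gamma(\lambda)$. The arc $\gamma([\lambda_0,\lambda])$ lies in $B_\lambda$ and has length at most $C\lambda$. On this arc,
\begin{equation}\label{mono}
|\partial^\omega h|\le C+|\partial^\omega h(x)|\quad\text{for all }\omega.
\end{equation}

\noindent\textbf{Step 2: Choice of scales.}
All limits below are as $\lambda\to\infty$. Put $\eta=1/\log\lambda$. By continuity there is $a>0$ such that
\[
a\Lambda^\beta=\eta,\qquad\text{where }\Lambda=\max_{|x'-x|\le a}|h(x')|.
\]
Let $x'$ attain this maximum. All norms on polynomials of bounded degree are equivalent, so $\Lambda$ is comparable to $\sum_\omega a^{|\omega|}|\partial^\omega h(x)|$. In particular $\Lambda^{1+\beta}\ge ca\Lambda^\beta M(\lambda)=c\eta M(\lambda)$, and hence $\Lambda/\lambda\to\infty$. Set
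\[
p=\sqrt\eta\,\Lambda^{-1-\beta},\qquad\rho=\sqrt{a/\Lambda}.
\]
Then $a,p,\rho\to0$. Since $\beta<1$,
\begin{equation}\label{scales}
\begin{gathered}
a\Lambda=\eta\Lambda^{1-\beta}\to\infty,\qquad\Lambda^2p=\sqrt\eta\,\Lambda^{1-\beta}\to\infty,\\
\frac a{\Lambda p}=\sqrt\eta\to0,\qquad\Lambda p\le\Lambda p^{1-\alpha}=\eta^{(1-\alpha)/2}\to0.
\end{gathered}
\end{equation}
It follows that $\rho=o(a)$ and $\rho^{-2}=o(\Lambda^2)$. By Taylor's formula and \eqref{mono}, $|h|\le C\Lambda$ within distance $2a$ of the arc, and $|\nabla h|\le C\Lambda/a$ within distance $2a$ of $x$. Also $|h(x)|\le\lambda=o(\Lambda)$. Therefore
\begin{equation}\label{near}
h=o(\Lambda)\text{ within distance $\rho$ of }x,\qquad h=h(x')+o(\Lambda)\text{ within distance $\rho$ of }x'.
\end{equation}

Let $z\in\A$ be $p$-periodic, with $\dot z=h(x')$ during the first $\eps p$ of each period and $\dot z=-\frac\eps{1-\eps}h(x')$ during the rest. Then $|z(s)-z(s')|\le\Lambda\min(|s-s'|,p)$, so $\|z\|_\alpha\le\Lambda p^{1-\alpha}\to0$. Define
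\[
\Phi_{s,t}=\exp\Big(-\frac12\int_s^t|h(X)-\dot y-\dot z|^2\Big),\qquad D(t)=-\log\E\Phi_{0,t}.
\]
The function $D$ is nonnegative and nondecreasing. Completing the square in \eqref{weights} gives $\pi_t^{y+z}(\varphi)=e^{D(t)}\E[\varphi(X_t)\Phi_{0,t}]$.

\medskip\noindent\textbf{Step 3: A distant state explains the data.}
Fix $r_0$ with $\PP(|X_0|\le r_0)\ge\frac12$. For a starting point in this ball, define a path $\xi$ that is always at rest or moving at speed $\Lambda$. It goes straight to $\gamma(\lambda_0)$, follows the arc to $x$, and waits for the next multiple of $p$. In each later period it goes straight to $x'$, waits, and returns so as to reach $x$ at time $\eps p$ of that period. It then waits at $x$. By \eqref{scales}, this is possible for large $\lambda$.

The total time in motion is $O(\lambda/\Lambda+a/(\Lambda p))=o(1)$. Hence $\int_0^T(|\dot\xi|^2+|\xi|^2)=o(\Lambda^2)$. By Lemma \ref{lem:tube}, $X$ stays within $\rho$ of $\xi$ with probability $e^{-o(\Lambda^2)}$, uniformly in the starting point. On this event, $|h(X)|\le C\Lambda$ throughout. By \eqref{near}, outside a set of times of measure $o(1)$,
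\[
|h(X)-\dot y-\dot z|\le\frac{\eps}{1-\eps}\Lambda+o(\Lambda).
\]
Since $\frac12(1-\eps)^{-2}<1$, we conclude that for large $\lambda$,
\begin{equation}\label{DT}
D(T)\le T\eps^2\Lambda^2.
\end{equation}

\noindent\textbf{Step 4: A bounded state does not.}
Let $t\in[p,T]$, and condition on the path up to time $t-p$. During $[t-p,t]$ we have $|\dot z|=\Lambda$ for a total time $\eps p$. If $X$ stays in $B_{r+1}$ on this interval, then $\Phi_{t-p,t}\le e^{-\eps p\Lambda^2/4}$ for large $\lambda$.

If it does not, and $X_t\in B_r$, then $X$ crosses the shell $r\le|x|\le r+1$ in time at most $p$. The drift is bounded there, so for small $p$ the noise $w$ oscillates by at least $\frac12$ on $[t-p,t]$. This has conditional probability at most $Ce^{-c/p}$, which is at most $e^{-\eps p\Lambda^2/4}$ for large $\lambda$ because $\Lambda p\to0$. Since $\Phi_{t-p,t}\le1$, the two cases give
\[
\pi_t^{y+z}(B_r)\le2\exp\big(D(t)-D(t-p)-\eps p\Lambda^2/4\big).
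\]
Now $\int_p^T(D(t)-D(t-p))\,dt\le pD(T)$. By \eqref{DT}, the times at which $D(t)-D(t-p)>\eps p\Lambda^2/8$ have measure at most $8T\eps$. Since $p\Lambda^2\to\infty$,
\begin{equation}\label{escape}
\limsup_{\lambda\to\infty}\int_0^T\pi_t^{y+z}(B_r)\,dt\le8T\eps.
\end{equation}

\noindent\textbf{Step 5: Conclusion.}
By \eqref{escape}, each $y\in\A$ is the limit in $\CC^\alpha$ of paths $y_k\in\A$ with $\int_0^T\pi_t^{y_k}(B_k)\,dt\le2^{-k}$. Then $\pi_t^{y_k}(B_k)\to0$ for almost every $t$. Letting $y$ run through a countable dense set proves the density assertion for almost every $t$.

Fix such a $t$, a version $\Pi_t$ and any $y\in\CC^\alpha$. By density and Lemma \ref{lem:support}, there are $y_k'\to y$ with $\Pi_t(y_k')(B_k)\to0$. These measures are not tight, so they do not converge weakly to $\Pi_t(y)$. The last sentence of the theorem follows from the case $\alpha=0$, Theorem \ref{thm:main} and Remark \ref{rem:W}.\hfill$\square$

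\subsection{Proof of Proposition \ref{prop:blow}}\label{pf:blow}
Almost surely, all increments of $Y$ on all the grids are nonzero. Fix such a path $y$, together with $N$ and $i$, and put $d=y(\tau_i)-y(\tau_{i-1})$. Let $\theta$ have the sign of $d$, with $0<|\theta|\le1$. For large $\lambda$, the time $s=\tau_i-\lambda^{-1/2}-\lambda^{-3}$ exceeds $\tau_{i-1}$. Choose $r_0$ with $\PP(X_T^*\le r_0)\ge\frac12$. On $\{X_s^*\le r_0\}$, the weight $L_s(y^N)$ is bounded below by a positive constant independent of $\lambda$.

On this event, let $\xi$ go from $X_s$ straight to $0$ and then straight to $(0,\lambda)$, at constant speed and in total time $\lambda^{-1/2}$. It then goes straight to $(\theta,\lambda)$ at constant speed in time $\lambda^{-3}$. Take $\rho=\lambda^{-3/2}$. By the Markov property and Lemma \ref{lem:tube}, $X$ stays within $\rho$ of $\xi$ with conditional probability at least $\exp(-C(\lambda^{5/2}+\theta^2\lambda^3))$.

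In this tube, $|h|\le C\lambda^{3/2}$ during the first stage, and $|h|\le C(|\theta|+\rho)\lambda^3$ during the second. Hence $A_{\tau_i}-A_s\le C(\lambda^{5/2}+\theta^2\lambda^3)$. For large $\lambda$ we also have $d\,h(X_{\tau_i})\ge\frac12d\theta\lambda^3$. Therefore
\[
\log Z_{\tau_i}(y^N)\ge\big(\tfrac12d\theta-C\theta^2\big)\lambda^3-C\lambda^{5/2}
\]
for all large $\lambda$, with $C$ independent of $\theta$ and $\lambda$. Choose $|\theta|$ so small that the bracket is positive, and let $\lambda\to\infty$. This gives $Z_{\tau_i}(y^N)=\infty$, and the first assertion follows from \eqref{YY} by monotone convergence. For $i=1$ we have $\sigma_{\tau_1}^{y,N,R}(B_r)\le\exp(|d|\sup_{B_r}|h|)$ for every $R$, which gives the second.\hfill$\square$

\end{document}
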